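# Beyond the Subgroup Lattice: How Much Can Weight Tying Gain Under Generic Symmetry Breaking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight tying confines a linear layer to a subspace of matrices, and groups supply only a few of these subspaces. For a convolutional target with a generic symmetry defect, Mohammad et al. (2026) find that the choice among subgroup architectures is all-or-nothing: use the convolution or use the dense layer. We determine how far this rule can be improved when *every* linear constraint is allowed. The answer is a factor of two. An explicit architecture, in which cyclic sums of a reshaped weight tensor vanish, has asymptotically half the risk of the better endpoint. Conversely, no subspace gains more than a factor $2+o(1)$ as the number of samples in excess of the dimension grows, uniformly in the dimension $d$, the noise level and the defect size. Near the interpolation threshold we identify the optimal risk over all subspaces. There a soft equivariance penalty beats every hard constraint, by a factor that reaches order $\sqrt d$.

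## 1 Introduction

Equivariance is the best understood reason to tie weights (Cohen and Welling, 2016), but it is not the only one. Networks also tie a matrix to a transpose (Press and Wolf, 2017) or tie entries through a hash function (Chen et al., 2015). When a symmetry holds only approximately, all of these constraints are candidates for the space between a convolution and a dense layer.

Mohammad et al. (2026) study that space for a circulant target perturbed in a uniformly random direction. They expand the risk of constrained least squares to order $1/n$ and conclude that no intermediate subgroup of $C_d$ beats both endpoints. Their leading-order argument uses only the dimension of the model class, so it suggests that no other subspace should help either. We show that other subspaces do help, and we find the largest amount by which they can.

**Contributions.**

1. A lower bound for all linear tying schemes. Their gain over the all-or-nothing rule is at most an absolute constant for $n\ge d+2$, and at most $2+o(1)$ as $n-d\to\infty$ (Theorem 2).
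2. An explicit architecture whose gain tends to $2$ (Theorem 3).
3. The optimal risk over all subspaces near the interpolation threshold, with a new phase boundary (Corollary 4).
4. An unbounded separation between hard and soft tying (Corollary 5).

The effect belongs to the low-noise regime, where the endpoints exchange rank at a sample size comparable to $d$. For $n\gg d$ we show that the all-or-nothing rule is nearly optimal among all subspaces.

## 2 Setup: architectures as subspaces

**Architecture family.** Let $d\ge2$. Write $\mathcal V_d$ for the circulant matrices and $\mathcal V_1=\mathbb R^{d\times d}$ for the dense layer. An *architecture* is any linear subspace $\mathcal V$ with $\mathcal V_d\subseteq\mathcal V\subseteq\mathcal V_1$. It may depend on $(d,n,\sigma,\varepsilon)$, but not on the sample or the direction of the defect.

**Data model.** We use the generic-defect model of Mohammad et al.:
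$$y=W^\star x+\sigma\xi,\qquad W^\star=W_{\rm eq}+\varepsilon R,\qquad \sigma,\varepsilon>0 .$$
Here $x,\xi\sim\mathcal N(0,I_d)$, the matrix $W_{\rm eq}\in\mathcal V_d$ is fixed, and $R$ is uniform on the Frobenius unit sphere of $\mathcal V_d^\perp$. The variables $x,\xi,R$ are independent.

**Estimator.** Let $\hat W_{\mathcal V}$ be the least-squares fit in $\mathcal V$ to $n$ samples. Its excess risk, averaged over the sample and $R$, and its *gain* are
$$\mathcal R(\mathcal V)=\mathbb E\|\hat W_{\mathcal V}-W^\star\|_F^2,\qquad \Gamma(\mathcal V)=\frac{\min\{\mathcal R(\mathcal V_1),\mathcal R(\mathcal V_d)\}}{\mathcal R(\mathcal V)} .$$
Throughout we assume $n\ge d+2$, the range in which the inverse sample covariance has finite mean. Put
$$\nu=n-d-1\ge1,\qquad n^\star=\sigma^2d(d-1)/\varepsilon^2 .$$

**Operators.** Let $S=\sum_ix_ix_i^\top$, and let $A$ be the operator $W\mapsto WS$ on $\mathbb R^{d\times d}$. Let $Q$ be the inverse of the compression of $A$ to $\mathcal V$, extended by zero on $\mathcal V^\perp$. Norms of operators are Hilbert–Schmidt norms. The normalized bias and variance are
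$$b(\mathcal V)=\frac{\mathbb E\|I-QA\|^2}{d^2},\qquad v(\mathcal V)=\frac{\nu\,\mathbb E\operatorname{tr}Q}{d^2}.$$

**Proposition 1 (Exact risk).** For every architecture,
$$\mathcal R(\mathcal V)=\frac{\varepsilon^2d}{d-1}\Big(b+\frac{n^\star}{\nu}\,v\Big).\tag{1}$$
The dense layer has $(b,v)=(0,1)$. The convolution has $b\ge1-1/d$ and $b+v\le1$. Consequently $\Gamma(\mathcal V)\le\max\{1,1/(b+v)\}$.

The question is therefore how far $b+v$ can fall below one. All proofs are given in Appendix A.

## 3 The ceiling, the construction, and the new boundary

**Theorem 2 (Factor-two ceiling).** There are numbers $c_\nu\in(0,1]$ with $c_\nu\to1$ as $\nu\to\infty$ such that, for every $d$, every $\nu\ge1$ and every architecture,
$$b+v\ge\frac{c_\nu}2,\qquad 2b+v\ge c_\nu-\frac\nu d .\tag{2}$$
For all $\sigma$ and $\varepsilon$,
$$\Gamma(\mathcal V)\le\min\Big\{\frac2{c_\nu},\ 1+\frac{d+8}{4\nu}\Big\}.$$

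An arbitrary subspace has no block decomposition from which to compute its risk. The proof instead uses the fact that permuting the eigenvalues of $S$ among its eigenvectors preserves its law. This yields an exchange inequality valid for every subspace and every spectrum (Lemma 7). The constant $2$ then comes from the shape of the Marchenko–Pastur density.

**The cyclic-sum architecture.** Fix a prime $k$ and an odd $r$ with $r+r^{k-1}\le d$. Let $\mathcal L\subset\mathbb R^d$ be spanned by the constant vector and the first $(r-1)/2$ sine–cosine pairs, and let $e_1,\dots,e_r$ be an orthonormal basis of it. Put $m=\lfloor(d-r)/r^{k-1}\rfloor$. Choose orthonormal vectors $g_{\ell;i_1\dots i_{k-1}}\in\mathcal L^\perp$, indexed by $\ell\le m$ and $i_1,\dots,i_{k-1}\le r$. A matrix $W$ then determines $m$ tensors
$$W^{(\ell)}_{i_1\dots i_k}=g_{\ell;i_1\dots i_{k-1}}^\top We_{i_k}.$$
Define $\mathcal C_{k,r}$ by the constraints
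$$W^{(\ell)}_{i_1i_2\dots i_k}+W^{(\ell)}_{i_2\dots i_ki_1}+\dots+W^{(\ell)}_{i_ki_1\dots i_{k-1}}=0\qquad\text{for all indices.}\tag{3}$$
Circulant matrices preserve $\mathcal L$, so they satisfy (3). For $k=2$ the constraint is the signed tie $W^{(\ell)}_{ij}=-W^{(\ell)}_{ji}$.

Let $X_1,X_2,\dots$ be independent with density $\sqrt{4x-1}/(2\pi x^2)$ on $[1/4,\infty)$, and set
$$\theta_k=\mathbb E\,\frac{X_1^2+\dots+X_k^2}{(X_1+\dots+X_k)^2}.$$

**Theorem 3 (The ceiling is attained).** Fix a prime $k$. If $\nu/r\to0$ and $r^{k-1}/d\to0$, then
$$b(\mathcal C_{k,r})\to\theta_k,\qquad v(\mathcal C_{k,r})\to0 .$$
Moreover $\theta_k<1$, and $\theta_k\to1/2$ as $k\to\infty$. Hence for every $\nu\ge1$,
$$2\le\sup_{d,\sigma,\varepsilon,\mathcal V}\Gamma(\mathcal V)\le\frac2{c_\nu}.$$

The constraints (3) keep their form when all $k$ indices are rotated together, so they hold in the eigenbasis of whatever sample is drawn. Each one links $k$ eigendirections, and least squares uses it mostly to correct the worst observed of them. A fixed subspace thus adapts to the sample. About $rd/k$ constraints on $d^2$ weights remove almost all the variance, at about half the bias of the convolution when $k$ is large.

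**Corollary 4 (Optimal risk and phase boundary).** Suppose $\nu\to\infty$, $\log\nu=o(\log d)$ and $n^\star/\nu\to\lambda\in(0,\infty)$. Then
$$\frac{\inf_{\mathcal V}\mathcal R(\mathcal V)}{\varepsilon^2}\to\min\{\tfrac12,\lambda\},\qquad \frac{\min\{\mathcal R(\mathcal V_1),\mathcal R(\mathcal V_d)\}}{\varepsilon^2}\to\min\{1,\lambda\}.$$

In this regime the dense layer overtakes the convolution at $n-d\sim n^\star$. It becomes asymptotically optimal only at $n-d\sim2n^\star$, and the convolution is never optimal.

**Corollary 5 (Hard versus soft tying).** Let $\Pi$ be the orthogonal projection onto $\mathcal V_d$, and let $\hat W_{\rm soft}$ minimize
$$\sum_i\|y_i-Wx_i\|^2+n^\star\|W-\Pi W\|_F^2 .$$
There is an absolute constant $c>0$ such that, whenever $\nu=n^\star$,
$$\inf_{\mathcal V}\mathcal R(\mathcal V)\ \ge\ c\sqrt{d/\nu}\ \,\mathbb E\|\hat W_{\rm soft}-W^\star\|_F^2 .$$

## 4 Related work

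**Choosing a symmetry group.** The model, the quantity $n^\star$ and the all-or-nothing rule are due to Mohammad et al. (2026), whose work is the closest to ours. Petrache and Trivedi (2023) bound the approximation–generalization trade-off for general groups. Elesedy and Zaidi (2021) compute the exact benefit of projecting an unconstrained fit onto the equivariant maps, and Huang et al. (2023) extend this to a misspecified group. Wang et al. (2026, Theorem 18) treat projection onto an arbitrary sharing subspace under isotropic estimation noise. With a generic defect, the risk of such projected estimators is affine in the dimension of the subspace. The gain in Theorem 3 requires fitting inside the subspace.

**Least squares near interpolation.** With one output and isotropic Gaussian inputs, every subspace is a rotated coordinate subspace, and the risk is classical (Breiman and Freedman, 1983). Our problem differs because constraints can couple outputs. Holzmüller (2021) and Mourtada (2022) prove distribution-free lower bounds on the variance of least squares, and Lemma 6 adapts the leave-one-out approach to such bounds. That lemma alone allows a gain of order $\sqrt{d/\nu}$. The step from there to a constant is the main content of Theorem 2.

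**Soft constraints.** The penalty in Corollary 5 is in the spirit of residual pathway priors (Finzi et al., 2021) and projection-based regularization (Berndt and Stühmer, 2026). Its analysis is a routine ridge calculation, and the new part of the corollary is the lower bound. Dhillon et al. (2013) show that, in fixed design, least squares on a principal subspace of the sample is within a factor four of ridge regression. Corollary 5 rules out any such constant, in our random-design model, for a subspace chosen before the inputs are seen.

## 5 Limitations

We use isotropic Gaussian inputs and average over the defect. (i) We give no rate for $c_\nu\to1$. For fixed $\nu$, the largest gain is located only between $2$ and $2/c_\nu$. (ii) Approaching the factor two needs $d\gg\nu^{k-1}$ with $k$ large, so the construction marks a limit and is not a practical proposal. (iii) When $\nu$ is a fixed power of $d$, the ceiling holds but we do not determine the optimal gain.

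## 6 Conclusion

Under generic symmetry breaking, weight constraints can improve on the choice between convolution and dense layer. As $n-d$ grows, the largest possible improvement is exactly a factor of two, and cyclic sums attain it. Going further requires a different kind of estimator, such as one with a soft penalty.

## Appendix A Proofs

We use the following standard facts about $S$ (Muirhead, 1982, Section 3.2).

- Its eigenframe can be taken Haar distributed and independent of its eigenvalues.
- The eigenvalue density is proportional to $\prod_is_i^{\nu/2}e^{-s_i/2}\prod_{i<j}|s_i-s_j|$.
- $1/(S^{-1})_{ii}\sim\chi^2_{\nu+2}$, and $\mathbb ES^{-1}=I/\nu$.

Let $K=A^{-1}$. Let $F$ be the inverse of the compression of $K$ to $\mathcal V^\perp$, extended by zero on $\mathcal V$. The operators $A^{1/2}QA^{1/2}$ and $K^{1/2}FK^{1/2}$ are the orthogonal projections onto $A^{1/2}\mathcal V$ and its orthogonal complement $K^{1/2}\mathcal V^\perp$. They sum to $I$, so
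$$Q=K-KFK,\qquad I-QA=KF,\qquad F=A-AQA,\qquad FKF=F.\tag{4}$$

### A.1 The exact risk and a first bound

**Proof of Proposition 1.** The operator $I-QA$ vanishes on $\mathcal V\supseteq\mathcal V_d$, so
$$\hat W_{\mathcal V}-W^\star=-\varepsilon(I-QA)R+\sigma Q\sum_i\xi_ix_i^\top .$$
The covariance of $R$ is $(I-\Pi)/(d^2-d)$. Given the inputs, $\sum_i\xi_ix_i^\top$ is centered with covariance $A$, and $QAQ=Q$. This gives (1). For the dense layer $Q=K$, so $(b,v)=(0,1)$.

For the convolution, let $z_j\in\mathbb C^n$ list the $j$th unitary Fourier coefficients of the inputs. Circulants are diagonal in the Fourier basis, whence
$$\operatorname{tr}Q=\sum_j\|z_j\|^{-2},\qquad \|I-QA\|^2=d^2-d+\sum_j\sum_{l\ne j}\frac{|z_l^*z_j|^2}{\|z_j\|^4}.$$
Thus $b\ge1-1/d$. We have $z_{-j}=\bar z_j$, and $z_l$ is independent of $z_j$ for $l\ne\pm j$. The contribution of frequency $j$ to $d^2(b+v)-(d^2-d)$ is therefore
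$$\frac{d-1+\nu}{n-2}=1\ \text{ if }j\equiv-j,\qquad \frac{d-2+\nu}{n-1}+\frac2{n+1}<1\ \text{ otherwise.}$$
Hence $b+v\le1$.

Finally put $\lambda=n^\star/\nu$ and $v_0=v(\mathcal V_d)$. The operator $Q$ increases with $\mathcal V$, so $v\ge v_0$. If $\lambda\le1$, compare $b+\lambda v\ge\lambda(b+v)$ with the dense value $\lambda$. If $\lambda>1$, compare $b+\lambda v\ge b+v+(\lambda-1)v_0$ with the convolutional value, which is at most $1+(\lambda-1)v_0$. ∎

**Lemma 6.** Every architecture satisfies $b\,(1+dv/\nu)+(1+2/\nu)\,v\ge1$.

*Proof.* Let $p=\dim\mathcal V$. Draw one more input $x$, and let $Xy=yx^\top$ for $y\in\mathbb R^d$. The operator for $n+1$ samples is $A_+=A+XX^\top$. Define $Q_+$ from it, and put $C=X^\top QX$. Exchangeability and the Woodbury identity give
$$\frac p{n+1}=\frac{\mathbb E\operatorname{tr}Q_+A_+}{n+1}=\mathbb E\operatorname{tr}X^\top Q_+X=\mathbb E\operatorname{tr}C(I+C)^{-1}\le\frac{d^2v}{\nu+dv}.$$
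The last step is Jensen's inequality, since $C$ is $d\times d$ and $\mathbb E\operatorname{tr}C=d^2v/\nu$. The operator $I-QA$ is idempotent of rank $d^2-p$, so $b\ge1-p/d^2$. Substitute $n+1=d+\nu+2$. ∎

### A.2 The exchange inequality

Let $o_1,\dots,o_d$ be a Haar frame, and let $E_i$ be the projection $W\mapsto Wo_io_i^\top$. For $\kappa\in(0,\infty)^d$ take $K=\sum_i\kappa_iE_i$ and $F_{ij}=E_iFE_j$. Averaging over the frame only, define
$$\phi_i=\mathbb E\operatorname{tr}F_{ii},\quad c_{ij}=\mathbb E\|F_{ij}\|^2,\quad T=\sum_i\phi_i,\quad\beta_i=\sum_jc_{ij},\quad J_i=\kappa_i\phi_i .$$
These are smooth functions of $\kappa$. Permuting the coordinates of $\kappa$ permutes their indices, and $c_{ij}=c_{ji}$. From $\partial_jF=-FE_jF$ and $FKF=F$,
$$\partial_j\phi_i=-c_{ij},\qquad\partial_iT=-\beta_i,\qquad\phi_i=\sum_j\kappa_jc_{ij}.\tag{5}$$
Thus $\phi_i$ is nonincreasing in every coordinate. It is also homogeneous of degree $-1$.

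When $\kappa$ is the spectrum of $S^{-1}$, (4) gives $b=\mathbb E\hat b$ and $v=\mathbb E\hat v$, where
$$\hat b=\frac1{d^2}\sum_i\kappa_i^2\beta_i,\qquad\hat v=\frac\nu{d^2}\sum_i\kappa_i(d-J_i).$$
Write $\mathbf e_i$ for the $i$th coordinate vector in $\kappa$-space.

**Lemma 7.** The function $T$ is convex and $0\le J_i\le d$. If $\kappa_i\le\kappa_j$, then
$$\beta_i\ge\beta_j,\qquad\kappa_i^2\beta_i\le\kappa_j^2\beta_j,\qquad J_i\le J_j.\tag{6}$$
For every $t\ge0$,
$$\sum_i\kappa_i\big[T(\kappa)-T(\kappa+t\mathbf e_i)\big]\ \ge\ \sum_it\,\phi_i(\kappa+t\mathbf e_i).\tag{7}$$

*Proof.* The trace of an inverse is convex, so $T$ is convex. The partial derivatives of a symmetric convex function are ordered like its arguments, which gives $\beta_i\ge\beta_j$.

By (4), $\langle W,FW\rangle=\min_{V\in\mathcal V}\langle W-V,A(W-V)\rangle$. So $T$ is symmetric and concave in the variables $s_i=1/\kappa_i$. Since $\partial T/\partial s_i=\kappa_i^2\beta_i$, the second inequality follows.

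By (5), $J_i$ is nondecreasing in $\kappa_i$ and nonincreasing in $\kappa_j$. Swapping these two coordinates gives $J_i\le J_j$. Also $\kappa_i(d-J_i)=\mathbb E\operatorname{tr}E_iQ\ge0$.

For (7), we first show that $c_{ij}$, with $i\ne j$, is convex in the direction $\mathbf e_i-\mathbf e_j$. Fix the frame and write $X=F_{ii}$, $Y=F_{jj}$, $C=F_{ij}$. In that direction
$$C'=-(XC-CY),\qquad C''=2(X^2C-XCY+CY^2-CC^\top C).$$
Therefore
$$\tfrac12(\|C\|^2)''=3\|XC-CY\|^2+2\big[\operatorname{tr}(C^\top XCY)-\|C^\top C\|^2\big].$$
Because $F\succeq0$, both matrices
$$\begin{pmatrix}C^\top XC&C^\top C\\C^\top C&Y\end{pmatrix},\qquad\begin{pmatrix}Y&-C^\top C\\-C^\top C&C^\top XC\end{pmatrix}$$
are positive semidefinite. Their inner product is twice the bracket, so the bracket is nonnegative.

Along a line on which $\kappa_i+\kappa_j$ and the other coordinates are fixed, $c_{ij}$ is thus an even convex function of $\kappa_i-\kappa_j$. It follows that for $u\ge0$,
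$$(\kappa_i-\kappa_j)\big[c_{ij}(\kappa+u\mathbf e_i)-c_{ij}(\kappa+u\mathbf e_j)\big]\ge0.\tag{8}$$
By (5), the left side of (7) equals $\int_0^t\sum_{i,j}\kappa_ic_{ij}(\kappa+u\mathbf e_i)\,du$. Also by (5),
$$\frac d{du}\big[u\,\phi_i(\kappa+u\mathbf e_i)\big]=\sum_j\kappa_jc_{ij}(\kappa+u\mathbf e_i).$$
The left side of (7) minus the right side is therefore the integral over $[0,t]$ of the sum of (8) over $i<j$. ∎

### A.3 The inverse Marchenko–Pastur law

Put $s_\pm=(\sqrt{d+\nu}\pm\sqrt d)^2$, so that $s_+s_-=\nu^2$. Let $N_*$ be the distribution function of the Marchenko–Pastur measure of mass $d$ with density
$$\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi s}.$$
For $f>0$, the transform $G_*(f)=\int\frac f{s+f}\,dN_*(s)$ is the positive root of the Marchenko–Pastur equation
$$G_*^2+(\nu+f)G_*=fd.\tag{9}$$
In particular $G_*(f)\le\sqrt{df}$.

Let $Y=1/s$, where $s$ has law $dN_*/d$. Letting $f\to0$ in (9) gives $\mathbb EY=1/\nu$. The support of $Y$ is $[y_-,y_+]=[1/s_+,1/s_-]$, of length $D\ge4d/\nu^2$. Its density is proportional to $\sqrt{(y_+-y)(y-y_-)}/y^2$.

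Let $t$ be uniform on $[0,D]$ and independent of $Y$. For $0<\zeta\le\frac12$ put $y_0=y_+-\zeta D$.

**Lemma 8.** For every bounded nonincreasing $h\ge0$:

- (a) $\mathbb E\big[Y\int_Y^{Y+t}h(u)\,du\big]\le2\,\mathbb E[Y^2h(Y)]$.
- (b) $\mathbb E\,h(Y+t)\le\nu\,\mathbb E[Yh(Y)]$.
- (c) $\mathbb E[Y/(Y+t)]\le\nu/d$.
- (d) $\mathbb E[Y^jh(Y);\,Y\le y_0]\ge(1-\zeta)\,\mathbb E[Y^jh(Y)]$ for $j=0,1,2$.

*Proof.* Write $y=y_-+Dx$, $\delta=y_-/D$ and $w(x)=\sqrt{x(1-x)}\,\mathbf 1_{[0,1]}(x)$. In the variable $x$, the density is proportional to $w(x)/(x+\delta)^2$.

(a) Since $1/(x+\delta)\le1/x$, it suffices to show $\int_0^\infty h\,(2w-M)\ge0$, where
$$M(z)=\int_0^z\frac{w(x)}x\,(1-z+x)_+\,dx .$$
Both $M$ and $2w$ have integral $\pi/4$. On $(0,1)$,
$$(2w-M)'=\int_0^z\sqrt{\frac{1-x}x}\,dx-\sqrt{\frac z{1-z}},\qquad(2w-M)''=\frac{2(1-z)^2-1}{2\sqrt z\,(1-z)^{3/2}} .$$
So $2w-M$ starts with value and slope zero, is convex and then concave, and is nonpositive for $z\ge1$. It therefore changes sign once, from positive to negative, at some $z_0$. Hence $\int h\,(2w-M)=\int(h-h(z_0))(2w-M)\ge0$.

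(b) Both sides integrate $h$ against a probability density. At $z\in(0,1)$, the ratio of the left density to the right density is proportional to
$$\frac{z+\delta}{w(z)}\int_0^z\frac{w(x)\,dx}{(x+\delta)^2}=\int_0^1\sqrt{u\,\frac{1-zu}{1-z}}\cdot\frac z{zu+\delta}\cdot\frac{z+\delta}{zu+\delta}\,du .$$
Each factor increases with $z$, and the right density vanishes for $z>1$. The two densities therefore cross once, and we conclude as in (a).

(c) For fixed $t$ we have $\mathbb E[Y/(Y+t)]=G_*(1/t)/d\le(dt)^{-1/2}$. The average of this bound over $t$ is $2/\sqrt{dD}\le\nu/d$.

(d) The function $y^{j-2}h(y)$ is nonincreasing, and $[0,1-\zeta]$ carries at least a fraction $1-\zeta$ of the mass of $w$. ∎

### A.4 The bound for a regular spectrum

Order the spectrum of $S^{-1}$ as $\kappa_1\le\dots\le\kappa_d$. For $y>y_-$ let $a(y)=\lceil d\,\mathbb P(Y\le y)\rceil$. Then $a(Y)$ is uniform on $\{1,\dots,d\}$. For $\Lambda\ge1$, call $\kappa$ *$(\Lambda,\zeta)$-regular* if
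$$y/\Lambda\le\kappa_{a(y)}\le\Lambda y\qquad\text{for all }y\in(y_-,y_0].$$

**Lemma 9.** If $\kappa$ is $(\Lambda,\zeta)$-regular, then $2\hat b+\hat v+\nu/d\ge(1-\zeta)^2\Lambda^{-14}$.

*Proof.* Put $i(y)=a(\min\{y,y_0\})$, $\beta(y)=\beta_{i(y)}$ and $J(y)=J_{i(y)}$, all evaluated at $\kappa$. By (6), $\beta(y)$ and $d-J(y)$ are nonincreasing. Regularity gives $\kappa_{i(y)}\le\Lambda y$ for all $y>y_-$. Applied on both sides of a jump of $a$, it also gives
$$\kappa_{j+1}\le\Lambda^2\kappa_j\qquad\text{for }j<a(y_0).\tag{10}$$
Fix $y\in(y_-,y_0]$ and $t\ge0$, and write $a=a(y)$. We claim
$$T(\kappa)-T(\kappa+t\mathbf e_a)\le\Lambda^8\int_y^{y+t}\beta(u)\,du,\qquad\phi_a(\kappa+t\mathbf e_a)\ge\frac{J(y+t)}{\Lambda^3(y+t)}.\tag{11}$$

*First claim.* Let $\kappa'$ be the increasing rearrangement of $\kappa+t\mathbf e_a$. Then $\kappa'_j-\kappa_j$ is the length of $[\kappa_j,\kappa_{j+1})\cap[\kappa_a,\kappa_a+t]$, where $\kappa_{d+1}=\infty$. Symmetry and convexity of $T$ give
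$$T(\kappa)-T(\kappa+t\mathbf e_a)\le\sum_j\beta_j(\kappa_j'-\kappa_j)=\int_0^t\beta_{j(x)}\,dx,$$
where $j(x)$ is the largest index with $\kappa_{j(x)}\le\kappa_a+x$.

Compare $j=j(x)$ with $l=i(y+x)$. If $j\ge l$, then $\beta_j\le\beta_l$. If $j<l$, then (10) and regularity give
$$\kappa_j\ge\Lambda^{-2}(\kappa_a+x)\ge\Lambda^{-3}(y+x)\ge\Lambda^{-4}\kappa_l,$$
so $\beta_j\le\Lambda^8\beta_l$ by (6).

*Second claim.* Let $l=i(y+t)\ge a$. Permute $\kappa+t\mathbf e_a$ by moving entry $a$ to position $l$ and shifting entries $a+1,\dots,l$ down by one. Put $L=\Lambda^3(y+t)/\kappa_l\ge\Lambda^2$. By (10) and $\kappa_a+t\le\Lambda(y+t)$, the permuted vector is coordinatewise at most $L\kappa$. Hence $\phi_a(\kappa+t\mathbf e_a)\ge\phi_l(L\kappa)=\phi_l(\kappa)/L$, which is the claim.

Now divide (7) by $d$, write the summation index as $a=a(Y)$, and average over $t$.

*Left side.* By (11) and Lemma 8(a,d), the part with $Y\le y_0$ is at most
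$$\Lambda^9\,\mathbb E\Big[Y\int_Y^{Y+t}\beta\Big]\le2\Lambda^9\,\mathbb E[Y^2\beta(Y)]\le\frac{2\Lambda^{11}}{1-\zeta}\,\mathbb E[\kappa_a^2\beta_a;\,Y\le y_0].$$
When $Y>y_0$, we have $\Lambda\kappa_a\ge y_0\ge D/2=\mathbb Et$. Convexity gives $T(\kappa)-T(\kappa+t\mathbf e_a)\le t\beta_a$, so this part is at most $\Lambda\,\mathbb E[\kappa_a^2\beta_a;Y>y_0]$. In total the left side is at most $2\Lambda^{11}d\,\hat b/(1-\zeta)$.

*Right side.* By (11), $J\le d$ and Lemma 8(c,d), it is at least
$$\Lambda^{-3}\,\mathbb E\Big[\frac t{Y+t}J(Y+t);\,Y\le y_0\Big]\ge\Lambda^{-3}\big(\mathbb EJ(Y+t)-\nu-d\zeta\big).$$
By Lemma 8(b,d) and regularity,
$$d-\mathbb EJ(Y+t)\le\nu\,\mathbb E\big[Y(d-J(Y))\big]\le\frac{\Lambda d\,\hat v}{1-\zeta}.$$

Combining the two sides gives
$$\frac{2\Lambda^{14}}{1-\zeta}\,\hat b+\frac\Lambda{1-\zeta}\,\hat v+\frac\nu d\ge1-\zeta,$$
which implies the lemma. ∎

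### A.5 Wishart spectra are regular

We need regularity uniformly in $d$, including when $\nu$ grows arbitrarily slowly.

**Lemma 10.**

- (a) For fixed $\Lambda>1$ and $\zeta\in(0,\frac12]$, the probability that $\kappa$ is $(\Lambda,\zeta)$-regular tends to one as $\nu\to\infty$, uniformly in $d\ge\nu$.
- (b) For each $\nu$ there is a $\Lambda$ such that, for all $d\ge\nu$, $\kappa$ is $(\Lambda,\frac12)$-regular with probability at least $\frac12$.

*Proof.* Let $N(s)$ count the eigenvalues $s_i$ of $S$ in $[0,s]$. For $f>0$ put $p_i=f/(s_i+f)$, $G(f)=\sum_ip_i$ and $\Delta=G-G_*$.

*Step 1: concentration of $G$.* We use a loop equation (cf. Johansson, 1998). Integrate by parts in the eigenvalue density along the vector field $(1-p_i)_i$. For $\Psi=1$ or $\Psi=\Delta$, this gives
$$\mathbb E\Big[\Psi\Big(G^2+(\nu+f)G-fd+\sum_ip_i^2\Big)\Big]=-2f\,\mathbb E\sum_i(1-p_i)\,\partial_{s_i}\Psi .$$
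With $\Psi=1$, Jensen's inequality and (9) give
$$\mathbb EG(f)\le G_*(f).\tag{12}$$
With $\Psi=\Delta$, we get
$$\mathbb E\big[\Delta^2(G+G_*+\nu+f)\big]=-\mathbb E\Big[\Delta\sum_ip_i^2\Big]+2\,\mathbb E\sum_ip_i^2(1-p_i)\le\mathbb E\big[(\Delta^2+\tfrac14)G\big]+\tfrac12\mathbb EG .$$
Hence $\mathbb E\Delta^2\le1$ for every $f$.

Fix an integer $j_0\ge1$. Apply Chebyshev's inequality, with deviation $j^{2/3}$, at the points where $G_*(f)=j$, for the integers $j_0\le j<d$. Both $G$ and $G_*$ are increasing and at most $d$. So with probability $1-O(j_0^{-1/3})$,
$$G(f)/G_*(f)=1+O(j_0^{-1/3})\quad\text{for all }f\text{ with }G_*(f)\ge j_0,\tag{13}$$
where the constants are absolute. We also use the bound of Davidson and Szarek (2001):
$$\mathbb P\big(\sqrt{s_{\max}}>\sqrt n+\sqrt d+u\big)\le e^{-u^2/2}.$$

For $y=1/s$, the number $1/\kappa_{a(y)}$ is the $(\lfloor N_*(s)\rfloor+1)$th smallest eigenvalue of $S$. Regularity therefore follows from
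$$N(s/\Lambda)\le N_*(s)<N(\Lambda s)\qquad\text{for all }s\in[1/y_0,s_+).\tag{14}$$

*Step 2: proof of (a).* Take $j_0=\lceil\sqrt\nu\rceil$ and $u=\nu^{1/4}$. With probability tending to one uniformly in $d\ge\nu$, (13) holds and $s_{\max}\le(1+o(1))s_+$. Suppose that a sequence of spectra with these two properties, and with $\nu\to\infty$, violates (14) at points $s$.

Put $M=\sqrt{ss_+}\ge\nu$. The function $x\mapsto N_*(sx)/M$ has density
$$\frac{\sqrt{(1-\alpha x)_+(x-\alpha')_+}}{2\pi x},\qquad\alpha=\frac s{s_+}\le1,\quad\alpha'=\frac{s_-}s\le\frac{y_0}{y_+}\le1-\frac\zeta2 .$$
The last inequality uses $\nu\le d$. Pass to a subsequence on which $\alpha$ and $\alpha'$ converge, and let $\rho$ be the measure with the limiting density.

By dominated convergence, $G_*(sf)/M\to\int\frac f{x+f}\,d\rho>0$ for every $f>0$. Since $M/j_0\to\infty$, (13) shows that $G(sf)/M$ has the same limit. The functions $(1+x)/(x+f)$ span a dense subspace of $C[0,\infty]$, and $\rho$ has no atoms. It follows that $N(sx)/M$ and $N_*(sx)/M$ both tend to $\rho[0,x]$ for every $x$.

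Because $\lim\alpha'<1$ and $\lim\alpha\le1$, we have $\rho[0,1/\Lambda]<\rho[0,1]$. This gives the left half of (14) eventually. If $\lim\alpha<1$, then $\rho[0,1]<\rho[0,\Lambda]$ gives the right half. If $\lim\alpha=1$, then eventually $N(\Lambda s)=d>N_*(s)$. In both cases we have a contradiction.

*Step 3: proof of (b).* Here constants may depend on $\nu$. Take $j_0$ to be a large constant. With probability at least $\frac12$, (13) holds with ratio in $[\frac12,2]$, $\operatorname{tr}S^{-1}\le10d$, and $s_{\max}\le Cd$.

On this event $N(f)\le2G(f)\le C(1+\sqrt{df})$, and $N(f)=0$ for $f<1/(10d)$. So $N(f)\le C\sqrt{df}$ for all $f$. Summing over dyadic ranges gives
$$G(f)\le N(Lf)+C\sqrt{df/L}\qquad(L\ge1).$$
By (9) and (13), $G(f)\ge c\sqrt{df}$ for $C/d\le f\le d$. Choosing $L$ large yields $N(s)\ge c'\sqrt{ds}$ for $C'/d\le s\le d$.

Together with the bound on $s_{\max}$, this shows that the $j$th smallest eigenvalue is within constant factors of $j^2/d$ for every $j$. The explicit density gives $\lfloor N_*(s)\rfloor+1\asymp\sqrt{ds}$ on $[s_-,s_+]$. These two estimates give regularity with a constant $\Lambda$. ∎

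### A.6 Proof of Theorem 2

Define
$$c_\nu=\min\Big\{\frac{2\nu}3,\ \sup_{\Lambda,\zeta}\,(1-\zeta)^2\Lambda^{-14}\inf_{d\ge\nu}\mathbb P\big(\kappa\text{ is }(\Lambda,\zeta)\text{-regular}\big)\Big\}.$$
By Lemma 10, $0<c_\nu\le1$ and $c_\nu\to1$. Taking expectations in Lemma 9 gives $2b+v+\nu/d\ge c_\nu$ when $\nu\le d$. For $\nu>d$ that inequality is trivial.

If $v\ge\nu/d$, it implies $2(b+v)\ge c_\nu$. If $v<\nu/d$, Lemma 6 gives $2b+(1+2/\nu)v\ge1$. Then $b+v\ge\frac12$ for $\nu\ge2$, and $b+v\ge\frac13$ for $\nu=1$. This proves (2), and Proposition 1 gives $\Gamma\le2/c_\nu$.

For the other bound we may assume $x=b+v\le1$. Then $bv\le x/4$, and Lemma 6 gives $1\le x\,(1+2/\nu+d/(4\nu))$. Apply Proposition 1 again. ∎

### A.7 Proof of Theorem 3

*Reduction to $\mathcal L$.* Partition $S$ according to $\mathcal L\oplus\mathcal L^\perp$. Put $H=(S^{-1})_{11}$ and $B=S_{22}^{-1}S_{21}$. The matrix $H^{-1}$ is $r\times r$ Wishart with $r+\nu+1$ degrees of freedom, and it is independent of $B$ (Muirhead, 1982, Theorem 3.2.10). Moreover,
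$$(S^{-2})_{11}=H(I+B^\top B)H,\qquad\mathbb EB^\top B=\mathbb E[\operatorname{tr}S_{22}^{-1}]\,I=\frac{d-r}{\nu+r}\,I .$$
Hence $\mathbb E[(S^{-2})_{11}\mid H]=\frac{\nu+d}{\nu+r}H^2$.

The space $\mathcal C_{k,r}^\perp$ consists of $m$ copies of the cyclically invariant tensors in $(\mathbb R^r)^{\otimes k}$. On these tensors, the quadratic forms of $K$ and $K^2$ are those of $H$ and $(S^{-2})_{11}$ acting on the last index. In particular $F$ depends only on $H$. By (4),
$$b=\frac{\mathbb E\operatorname{tr}(F^2K^2)}{d^2},\qquad1-v=\frac{\nu\,\mathbb E\operatorname{tr}(FK^2)}{d^2}.$$
In both expressions we may replace $K^2$ by $\frac{\nu+d}{\nu+r}H^2$.

*Diagonalization.* Rotate all $k$ indices to an eigenbasis of $H$, with eigenvalues $h_1,\dots,h_r$. This preserves the space of cyclically invariant tensors. The normalized indicators of the cyclic orbits of tuples $(i_1,\dots,i_k)$ form an orthonormal basis of that space.

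These indicators have disjoint supports, so they diagonalize the compressions of $H$ and $H^2$. The eigenvalues are $\Sigma_1/k$ and $\Sigma_2/k$, where $\Sigma_q=\sum_jh_{i_j}^q$. As $k$ is prime, every orbit has size $k$, apart from the $r$ constant tuples.

Take $i_1,\dots,i_k$ independent and uniform, and set
$$\omega=\frac{mr^k(\nu+d)}{d^2(\nu+r)}.$$
The hypotheses give $\omega\to1$. Summing over orbits,
$$b=\omega\Big(\mathbb E\frac{\Sigma_2}{\Sigma_1^2}+O(r^{1-k})\Big),\qquad1-v\ge\omega\,\nu\,\mathbb E\frac{h_{i_1}^2}{\Sigma_1}.$$

*Bias.* Since $\nu/r\to0$, the Marchenko–Pastur theorem shows that the empirical law of $rh_1,\dots,rh_r$ converges in probability to the law of $X_1$. The ratio $\Sigma_2/\Sigma_1^2$ is bounded, continuous and scale invariant. Hence $b\to\theta_k$.

*Variance.* We have $\nu\,\mathbb Eh_{i_1}=1$ and
$$h_{i_1}-h_{i_1}^2/\Sigma_1\le\sum_{j\ge2}\min\{h_{i_1},h_{i_j}\}.$$
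Let $\pi_M$ be the fraction of the $h_i$ that exceed $M/r$. Then
$$\nu\,\mathbb E\min\{h_{i_1},h_{i_2}\}\le\frac{\nu M}r+\mathbb E\Big[\frac{\nu\operatorname{tr}H}r\,\pi_M\Big].$$
The variable $\nu\operatorname{tr}H/r$ is an average of variables distributed as $\nu/\chi^2_{\nu+2}$. It is therefore bounded in $L^{5/4}$, uniformly in $r$ and $\nu\ge1$. Also $\pi_M\to\mathbb P(X_1>M)$ in probability. Letting $r\to\infty$ and then $M\to\infty$ gives $v\to0$.

*The limit of $\theta_k$.* Clearly $\theta_k<1$ for $k\ge2$. The limit is a known property of heavy-tailed sums (Fuchs et al., 2002), and we include the short argument. With $\varphi(u)=\mathbb Ee^{-uX_1}$,
$$\theta_k=k\int_0^\infty u\,\varphi''(u)\,\varphi(u)^{k-1}\,du .$$
The density of $X_1$ is asymptotic to $x^{-3/2}/\pi$, so $-u\varphi''(u)/\varphi'(u)\to\frac12$ as $u\to0$. Fix $u_0>0$. Since $\int_0^\infty u\varphi''=1$, the part of the integral beyond $u_0$ is at most $k\varphi(u_0)^{k-1}\to0$. Meanwhile $-k\int_0^{u_0}\varphi'\varphi^{k-1}\to1$. Letting $u_0\to0$ gives $\theta_k\to\frac12$.

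Finally fix $\nu$, choose $\sigma/\varepsilon$ so that $n^\star=\nu$, and let $d\to\infty$ with $r\to\infty$ slowly. By Proposition 1, $\Gamma(\mathcal C_{k,r})\to1/\theta_k$. Letting $k\to\infty$ through the primes shows $\sup\Gamma\ge2$. ∎

### A.8 Proofs of the corollaries

**Proof of Corollary 4.** The limit for the endpoints follows from Proposition 1. By (2), every architecture satisfies
$$b+\frac{n^\star}\nu v\ge\min\Big\{\frac12,\frac{n^\star}\nu\Big\}\Big(c_\nu-\frac\nu d\Big),$$
which gives the lower bound. For the upper bound, the dense layer attains $\lambda$. For each fixed prime $k$ we have $\nu^{k-1}=o(d)$, so some choice of $r$ satisfies the hypotheses of Theorem 3 and attains $\theta_k$. Let $k\to\infty$. ∎

**Proof of Corollary 5.** Let $M=A+\nu(I-\Pi)$. The error of the soft estimator is
$$M^{-1}\Big(-\nu\varepsilon R+\sigma\sum_i\xi_ix_i^\top\Big).$$
Since $\nu=n^\star$, the term in parentheses has conditional covariance $\sigma^2M$. The risk is therefore $\sigma^2\,\mathbb E\operatorname{tr}M^{-1}$.

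From $M\succeq A$ we get $\mathbb E\operatorname{tr}\Pi M^{-1}\le d/\nu$. The compression of $M^{-1}$ to $\mathcal V_d^\perp$ is at most $I/\nu$. It exceeds the compression of $(A+\nu)^{-1}$ by a positive semidefinite operator of rank at most $d$. Using (12),
$$\mathbb E\operatorname{tr}M^{-1}\le\mathbb E\operatorname{tr}(A+\nu)^{-1}+\frac{2d}\nu\le\frac{d\sqrt{d\nu}+2d}\nu .$$
The soft risk is thus at most $\frac{\varepsilon^2d}{d-1}\cdot3\sqrt{\nu/d}$. By (1) and (2), every architecture has risk at least $\frac{\varepsilon^2d}{d-1}\cdot\frac{c_\nu}2$. Take $c=\inf_\nu c_\nu/6$, which is positive because each $c_\nu>0$ and $c_\nu\to1$. ∎
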